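# Variance Reduction in Langevin Dynamics Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Langevin methods estimate posterior expectations from the gradients of individual log-likelihood terms. After $B$ such gradients, the bound of Dubey et al. gives mean square error (MSE) $O(B^{-2/3})$, and later subsampling methods reach the Monte Carlo rate $B^{-1}$. We determine the best possible rate. For $N$ terms with Lipschitz gradients in dimension $d\neq2$, the minimax MSE at large budgets has order
$$\frac1B\Big(\frac NB\Big)^{\min\{2,\,4/d\}}.$$
For $d=2$ the same holds up to a factor $\log^4(B/N)$. The upper bound needs no convexity, no bounded gradients, no likelihood values and no smoothness of the test function. It comes from storing gradients along a multiscale tree. Under a Poincaré inequality, a Langevin sampler built on this tree attains the rate up to logarithms, with a prefactor polynomial in the dimension. An importance sampling variant removes those logarithms and the mixing assumption.

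## 1 Introduction

Bayesian inference on a large dataset is expensive mainly because each evaluation of the posterior gradient touches all $N$ observations. Stochastic gradient Langevin methods use a minibatch instead, which introduces noise. Dubey et al. [9] reduced this noise by storing past gradients. Their MSE bound for SAGA-LD and SVRG-LD has three terms, which come from gradient noise, finite simulation time and discretization. Stored gradients shrink only the first. The other two limit the bound to $B^{-2/3}$ after $B$ gradient evaluations.

Several lines of work have gone further: [4, 11] prove Wasserstein and relative entropy guarantees; [12] obtains second-order bias for kinetic versions of these samplers, which corresponds to MSE $B^{-4/5}$; [2, 7, 18] construct exact subsampling dynamics; [3] removes the bias by multilevel coupling; [5] gives a high-accuracy sampler for finite sums. None of these guarantees decays faster than $B^{-1}$.

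Faster rates are known in numerical integration, where one approximates the integrand and applies Monte Carlo to the residual [1]. The two closest results use the full dataset in every query and work on a bounded domain. For a $C^2$ density, control functionals use gradients and give MSE $(N/B)^{1+2/d-o(1)}$ [13]. If *values* of the log-density are available, a surrogate followed by importance sampling gives squared error $(N/B)^{1+4/d}$ for the log-partition function [10].

We show that for $d\ge3$ gradients alone achieve the better exponent, and that subsampling gains a further factor $N$. The main step is the choice of where to store gradients. Integrating gradients stored on a uniform grid of $M$ points recovers the potential to accuracy $M^{-1/d}$. We place the points along the edges of a tree, most densely on the edges shared by many routes, and obtain $M^{-2/d}$. The remaining error has an unbiased estimate of the same size that reads a single observation.

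**Main Contributions:** We give a Langevin sampler whose MSE bound contains only a gradient-noise term, and this term decreases with the number of stored gradients (Theorem 2). We give a second estimator with a dimension-free constant and no mixing assumption (Theorem 3). We prove a lower bound for all randomized adaptive algorithms (Theorem 4). For each $d\ne2$, the last two results match in the budget, the dataset size, the smoothness and the posterior scale.

## 2 Preliminaries

Let $f_i(\theta)=-\log p(x_i|\theta)$ for $1\le i\le N$. Let $f_0=-\log p(\theta)$, where the prior has a known positive continuous density on $\mathbb R^d$. The posterior is $\rho\propto e^{-U}$ with $U=f_0+\sum_{i=1}^Nf_i$. We write $\rho(g)=\int g\,d\rho$, and the goal is to estimate $\bar\phi=\rho(\phi)$ for a known test function $\phi$.

An algorithm accesses the data only by evaluating $\nabla f_i(\theta)$ for an index $i\ge1$ and a point of its choice. It has *budget* $B$ if it makes at most $B$ evaluations in expectation. Other operations are called *data-free*. We write $\mathcal B_D$ for the closed ball of radius $D$ about the origin. Unless stated otherwise, $C$ is a universal constant that may change between lines.

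The result we improve is the following.

**Theorem 1** ([9], Theorem 2). *Suppose the likelihood gradients are $L$-Lipschitz, the likelihood and prior gradients are bounded by $\sigma$, and $\phi$ is smooth. Assume the conditions on the Poisson equation in [A1] and [A2] of [9]. Then the average $\hat\phi$ of $T$ iterates of SAGA-LD, with step size $h$ and minibatch size $n$, satisfies*
$$\mathbb E(\hat\phi-\bar\phi)^2\le C'\left(\frac{N^2\min\{\sigma^2,\frac{N^2}{n^2}(L^2h^2\sigma^2+hd)\}}{nT}+\frac1{Th}+h^2\right),\tag{1}$$
*where $C'$ does not depend on $(T,h)$.*

The budget here is $B=N+nT$. The sum of the last two terms is at least $T^{-2/3}$ for every $h$, so a better estimate of the first term cannot change the rate.

## 3 Variance Reduction along a Tree

SVRG-LD stores the full gradient at one point. We store $\tilde g(a)=\sum_{i=1}^N\nabla f_i(a)$ at every point of a set $\mathcal A$ of at most $M$ *anchors*, which costs at most $NM$ evaluations. Let $a(z)$ be the anchor nearest to $z$. All ties are broken in a fixed order.

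Each $\theta$ is assigned a polygonal *route* $\gamma_\theta$ from $0$ to $\theta$. Its cost is
$$\Delta(\theta)=\int_{\gamma_\theta}\|z-a(z)\|\,|dz|.$$
For a length scale $r>0$, put $w(\theta)=1+\|\theta\|/r$, and define
$$\delta(M)=\begin{cases}1/M,&d=1,\\ \log^2(eM)/M,&d=2,\\ M^{-2/d},&d\ge3.\end{cases}$$

**Lemma 1.** *There is a universal $C_0\ge1$ such that, for all $d,M\ge1$:*

*(a) For each $D>0$ there are at most $M$ anchors in $\mathcal B_D$, including $0$, and routes with $\Delta\le C_0D^2\delta(M)$ on $\mathcal B_D$.*

*(b) For each $r>0$ there are at most $M$ anchors and routes with $\Delta\le C_0r^2w^3\delta(M)$ on $\mathbb R^d$.*

The construction is in Appendix D. Trees of nested grids are familiar from branched transport [17], and [14] uses one to reconstruct a potential from noisy gradients in optimization. The point of Lemma 1 is the allocation of anchors among the edges.

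Normalize $f_i(0)=0$ for $i\ge1$, which does not change $\rho$. Define the surrogate potential and its residual by
$$\hat U(\theta)=f_0(\theta)+\int_{\gamma_\theta}\langle\tilde g(a(z)),dz\rangle,\qquad R=U-\hat U .$$
Evaluating $\hat U$ is data-free.

To estimate $R(\theta)$, draw $i$ uniformly from $\{1,\dots,N\}$. Independently, draw $z$ on $\gamma_\theta$ with arclength density $\|z-a(z)\|/\Delta(\theta)$. Let $v$ be the unit tangent at $z$, and set
$$\xi(\theta)=N\Delta(\theta)\,\frac{\langle\nabla f_i(z)-\nabla f_i(a(z)),v\rangle}{\|z-a(z)\|},$$
with $\xi(\theta)=0$ if $\Delta(\theta)=0$. We call $\xi(\theta)$ a *probe*. It costs two evaluations. If each $\nabla f_i$ is $L$-Lipschitz, the fundamental theorem of calculus gives
$$\mathbb E\,\xi(\theta)=R(\theta),\qquad|\xi(\theta)|\le NL\Delta(\theta).\tag{2}$$
All probes below use fresh randomness.

### 3.1 TREE-LD

The first algorithm makes Langevin proposals using the stored gradients. It accepts them by the Poisson minibatch test of TunaMH [18], applied to probes. When the surrogate is accurate, the minibatch is usually empty. We repeat the data-free stretches of the chain and average over the repetitions. This is a form of Rao–Blackwellization; compare [8].

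Let the initial law satisfy $\mu_0\le A\rho$. Set
$$\ell=\log(AB^3),\qquad D=2r\ell,\qquad\Gamma=4NLD,\qquad h=\frac1{\Gamma^2(2d+4\ell)},$$
$$b=C_0NLD^2\delta(M),\qquad\lambda=2b+4b^2,\qquad\beta=1-e^{-\lambda}.$$
Use the anchors of Lemma 1(a), so that $|\xi|\le b$ on $\mathcal B_D$. Let $q(\theta,\cdot)$ be the density of $\mathcal N(\theta-\frac h2\nabla U(a(\theta)),hI)$. Call $(\theta,\theta')$ *admissible* if both points lie in $\mathcal B_D$ and $\|\theta-\theta'\|\le1/\Gamma$.

**Procedure** STEP$(\theta,J)$

1. Draw $\theta'\sim q(\theta,\cdot)$. If $(\theta,\theta')$ is not admissible, return $\theta$.
2. Draw $J$ independent copies $\zeta_j$ of $\xi(\theta')-\xi(\theta)$. Keep each with probability $(1+\zeta_j/\lambda)/2$.
3. Return $\theta'$ with the following probability, and otherwise return $\theta$:
$$\frac12\min\left\{1,\ \frac{e^{-\hat U(\theta')}q(\theta',\theta)}{e^{-\hat U(\theta)}q(\theta,\theta')}\prod_{j\text{ kept}}\frac{\lambda-\zeta_j}{\lambda+\zeta_j}\right\}.\tag{3}$$

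**Algorithm 1:** TREE-LD

1. Set $T=\lfloor B\beta/(8\lambda)\rfloor$ and $m=\lceil\beta^{-2}\rceil$. If $T=0$, output $0$.
2. Compute $\tilde g$ on $\mathcal A$, and draw $\theta_{0,1}\sim\mu_0$.
3. For $t=1,\dots,T$:
   - Draw $J$ from Poisson$(\lambda)$ conditioned on $J\ge1$, and set $y_t=\text{STEP}(\theta_{t-1,1},J)$.
   - Independently for $j=1,\dots,m$, draw $k\ge0$ with probability $\beta(1-\beta)^k$. Obtain $\theta_{t,j}$ by applying $\text{STEP}(\cdot,0)$ to $y_t$ a total of $k$ times.
4. Output $\hat\phi=\frac1{Tm}\sum_{t=1}^T\sum_{j=1}^m\phi(\theta_{t,j})$.

As in SAGA-LD, the output is an unweighted average of samples that do not depend on $\phi$.

### 3.2 TREE-IS

Once the surrogate is accurate over most of the posterior, it can serve directly as a proposal distribution. This follows the approach of [1, 10], with the unavailable weight $e^{-R}$ replaced by a Poisson estimator [16].

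Use the anchors of Lemma 1(b), and set
$$\varepsilon=C_0NLr^2\delta(M),\qquad\Omega=\{\varepsilon w^3\le1\},\qquad\hat\rho\propto e^{-\hat U}\mathbf 1_\Omega .$$
Sampling from $\hat\rho$ is data-free, for example by rejection from the uniform law on the ball $\Omega$.

**Algorithm 2:** TREE-IS

1. Compute $\tilde g$ on $\mathcal A$. Set $T=\lfloor B/4\rfloor$ and $m=\lceil T/\varepsilon^2\rceil$.
2. Draw $\theta_1,\dots,\theta_T,\theta'_1,\dots,\theta'_m$ independently from $\hat\rho$.
3. For each $t$, draw $J_t\sim$ Poisson$(1)$ and set $W_t=\prod_{j=1}^{J_t}(1-\xi_j(\theta_t))$.
4. Output $\hat\phi=X/\max\{Y,e^{-1}\}$, where
$$X=\frac1m\sum_j\phi(\theta'_j)+\frac1T\sum_t\phi(\theta_t)(W_t-1),\qquad Y=\frac1T\sum_tW_t .$$

## 4 Analysis

Write $\kappa=NLr^2$. We use the following assumptions.

**[B1]** Each $\nabla f_i$, $1\le i\le N$, is $L$-Lipschitz.

**[B2]** The posterior satisfies $\rho(e^{\|\theta\|/r})\le2$.

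**[B3]** We have $\operatorname{Var}_\rho(g)\le C_P\,\rho(\|\nabla g\|^2)$ for all smooth bounded Lipschitz $g$. Also, $\nabla f_0$ is $NL$-Lipschitz and $\kappa\ge1$.

The Poincaré inequality in [B3] replaces the Poisson equation assumptions of Theorem 1. The condition $\kappa\ge1$ can be arranged by enlarging $r$. If the origin is near the mode and the posterior contracts at the usual rate $r\asymp N^{-1/2}$, then $\kappa$ does not grow with $N$.

For the upper bounds, let $B\ge16$ and let $M$ be an integer with $1\le M\le B/(2N)$. Test functions need only be measurable. All proofs are in the appendix.

**Theorem 2.** *Assume [B1]–[B3], $|\phi|\le1$ and $\mu_0\le A\rho$. Then TREE-LD has budget $B$, and*
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\tau^2\ell^6\,\frac{\kappa^2\delta(M)^2}{B},\qquad\tau=1+128\,NLC_P\,\kappa\,\ell^2(d+2\ell).\tag{4}$$
*It takes at most $CBM^{6/d}$ steps in expectation. If $\mu_0$ is uniform on $\mathcal B_r$, one may take $\log A=d+1+18\kappa$.*

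**Theorem 3.** *Assume [B1] and $|\phi|\le w^s$ for some $s\ge0$. If $\eta:=\rho(\Omega^c)\le1/2$, then TREE-IS has budget $B$, and*
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\rho(w^{2s+6})\left(\frac{\kappa^2\delta(M)^2}{B}+\eta\right).\tag{5}$$
*In either of the following cases, $\eta\le1/2$ holds and $\eta$ can be omitted from (5):*

*(i) [B2] holds and $\varepsilon\le(2\log B)^{-3}$.*

*(ii) $\rho$ has a finite moment of order $2d+8$, $M=\lfloor B/(2N)\rfloor$, and $B$ is sufficiently large.*

Under [B2], the moment $\rho(w^{2s+6})$ is bounded in terms of $s$ alone. The next result shows that the rate cannot be improved, whichever regular prior and test function are used.

**Theorem 4.** *Let $\rho_0$ be a positive continuous density on $\mathbb R^d$, and let $\phi_0$ be continuous and nonconstant with $|\phi_0|\le1$. There is $c=c(\rho_0,\phi_0)>0$ with the following property. Take any $N\ge1$, $L,r>0$ and $B\ge N$, the prior $r^{-d}\rho_0(\cdot/r)$, and $\phi=\phi_0(\cdot/r)$. For every randomized adaptive algorithm with budget $B$, there are smooth $f_1,\dots,f_N$ satisfying [B1] and $|\sum_{i\ge1}f_i|\le1/8$ for which*
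$$\mathbb E(\hat\phi-\bar\phi)^2\ge\frac cB\min\left\{1,\ \kappa^2\Big(\frac NB\Big)^{\min\{2,4/d\}}\right\}.\tag{6}$$

Choose a Gaussian $\rho_0$ with $\rho_0(e^{\|\theta\|})\le3/2$. The posteriors in Theorem 4 are at most $e^{1/4}$ times the prior, so they satisfy [B2]. Theorems 3(i) and 4 therefore give the minimax rate.

**Corollary 5.** *Let $\mathcal M(B)$ be the minimax MSE with budget $B$, over models satisfying [B1] and [B2] and test functions with $|\phi|\le1$. Suppose $B\ge\max\{16,2N\}$ and $C_0\kappa\,\delta(\lfloor B/(2N)\rfloor)\le(2\log B)^{-3}$, as holds for all large $B$. If $d\ne2$, then for some $c_d>0$,*
$$c_d\,\frac{N^2L^2r^4}{B}\Big(\frac NB\Big)^{\min\{2,4/d\}}\le\mathcal M(B)\le C\,\frac{N^2L^2r^4}{B}\Big(\frac NB\Big)^{\min\{2,4/d\}}.$$
*If $d=2$, the same holds with the upper bound multiplied by $\log^4(eB/N)$.*

The quantity $\kappa^2\delta(M)^2/B$ is the counterpart of the first term of (1). The other two terms of (1) have no counterpart in (4). With $M=1$, TREE-LD takes $O(B)$ steps and already improves $B^{-2/3}$ to $B^{-1}$, up to logarithms. With $M\asymp B/N$, the comparison for $d\ge3$ is as follows. The first three rows show only the dependence on $B$.

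| Method | Data access | Squared error |
|---|---|---|
| SAGA-LD, SVRG-LD [9] | single gradients | $B^{-2/3}$ |
| SAGA-UBU, SVRG-UBU [12] | single gradients | $B^{-4/5}$ |
| Exact, unbiased or high-accuracy samplers [2, 3, 5] | single gradients | $B^{-1}$, up to logarithms |
| Control functionals, $C^2$ density [13] | full gradients | $(N/B)^{1+2/d-o(1)}$ |
| Surrogate with importance sampling [10] | full values | $(N/B)^{1+4/d}$ |
| **Corollary 5, upper and lower bound** | single gradients | $N^{-1}(N/B)^{1+4/d}$ |

## 5 Discussion and Future Work

Stored gradients can improve the rate at which posterior averages converge. For $d\ge3$ and small $\epsilon$, root mean square error $\epsilon$ requires and is attained with order $N^{4/(d+4)}(\kappa/\epsilon)^{2d/(d+4)}$ gradients. Theorem 1 needs order $\epsilon^{-3}$.

These results concern new algorithms, and optimality is measured in gradient evaluations. Going below $B^{-1}$ uses more than order $B$ data-free work, and for TREE-IS that work can be exponential in $d$. The gain $(N/B)^{4/d}$ is substantial only in low dimension or at large budgets. The polynomial in (4) is large, so in high dimension and at modest budgets the bounds of [5] can be smaller. We have not evaluated the algorithms empirically.

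The exact power of the logarithm for $d=2$ remains open, as does the sharp dependence of the minimax constant on $d$.

# Appendix

Theorem 3 has the shortest proof and comes first. Theorems 2 and 4 follow, and Appendix D proves Lemma 1.

## A Proof of Theorem 3

The expected number of evaluations is at most $NM+2T\le B$.

Fix $\theta\in\Omega$ and put $u=\varepsilon w(\theta)^3\le1$. By (2) and Lemma 1(b), $|\xi|\le u$ and $|R|\le u$. The Poisson generating function gives
$$\mathbb E[W\mid\theta]=e^{-R},\qquad\mathbb E[W^2\mid\theta]=e^{-2R+\mathbb E\xi^2}.$$
Consequently,
$$\mathbb E[(W-1)^2\mid\theta]=e^{-2R}(e^{\mathbb E\xi^2}-1)+(e^{-R}-1)^2\le\big(e^2(e-1)+(e-1)^2\big)u^2\le16u^2.\tag{7}$$

Let $x=\mathbb EX=\hat\rho(\phi e^{-R})$ and $y=\mathbb EY=\hat\rho(e^{-R})$. Then $y\ge e^{-1}$ and $x/y=\rho(\phi\mid\Omega)$. We also have $\hat\rho=\rho e^R\mathbf 1_\Omega/\rho(e^R\mathbf 1_\Omega)\le2e^2\rho$. Independence, (7) and the choice of $m$ give
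$$\operatorname{Var}X\le C\rho(w^{2s+6})\frac{\varepsilon^2}T,\qquad\operatorname{Var}Y\le C\rho(w^6)\frac{\varepsilon^2}T.$$

Replacing $Y$ by $\max\{Y,e^{-1}\}$ does not increase its distance from $y$. Hence
$$|\hat\phi-x/y|\le e\big(|X-x|+|x/y|\,|Y-y|\big).$$
Here $(x/y)^2\le2\rho(w^{2s})$, and Hölder's inequality gives $\rho(w^{2s})\rho(w^6)\le\rho(w^{2s+6})$. Since $T\ge B/8$,
$$\mathbb E(\hat\phi-x/y)^2\le C\rho(w^{2s+6})\,\varepsilon^2/B.$$
By Cauchy–Schwarz, the truncation error satisfies
$$(x/y-\bar\phi)^2=\frac{\rho\big((\phi-\bar\phi)\mathbf 1_{\Omega^c}\big)^2}{(1-\eta)^2}\le4\eta\,\rho(w^{2s}).$$
These two bounds prove (5).

In case (i), Markov's inequality gives $\eta\le2e\exp(-\varepsilon^{-1/3})\le2e/B^2\le1/2$. It also gives
$$\eta\le\frac{2e}B\exp\big(-\tfrac12\varepsilon^{-1/3}\big)\le\frac{C\varepsilon^2}B.$$

In case (ii), $\eta\le\rho(w^{2d+8})\,\varepsilon^2\,\varepsilon^{(2d+2)/3}$. In each of the three cases defining $\delta$, we have $\varepsilon^{(2d+2)/3}=o(1/B)$. Thus $\eta\le\varepsilon^2/B\le1/2$ for large $B$. ∎

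## B Proof of Theorem 2

Let $Q$ be the kernel of STEP with $J=0$. Let $S$ be its kernel when $J$ is Poisson$(\lambda)$ conditioned to be positive. Define the Markov kernels
$$P=(1-\beta)Q+\beta S,\qquad G=\beta\sum_{k\ge0}(1-\beta)^kQ^k.$$
Thus $P$ is STEP with $J\sim$ Poisson$(\lambda)$, and $G$ takes $y_t$ to $\theta_{t,j}$.

**Step 1: gradients and initialization.** The gradient $\nabla U$ is $2NL$-Lipschitz, and [B2] gives $\rho(\|\theta\|)\le r$. Thus $e^{-U}$ and its gradient are integrable, so $\rho(\nabla U)=0$. It follows that
$$\|\nabla U(\theta)\|\le2NL(\|\theta\|+r).\tag{8}$$
In particular, $\|\nabla U\|\le\Gamma$ on $\mathcal B_D$, which contains every anchor.

By [B2], $\rho(\mathcal B_{2r})\ge1/2$, so some point of $\mathcal B_{2r}$ has density at least $1/(2\operatorname{vol}\mathcal B_{2r})$. By (8), $U$ changes by at most $18\kappa$ between that point and any point of $\mathcal B_r$. The uniform law on $\mathcal B_r$ is therefore at most $2^{d+1}e^{18\kappa}\rho$. This proves the last assertion of the theorem.

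**Step 2: reversibility.** We verify the test of [18] in our setting. Fix an admissible pair, and let $\nu$ be the law of $\zeta=\xi(\theta')-\xi(\theta)$. Then $|\zeta|\le2b<\lambda$, and its mean is $\bar\zeta=R(\theta')-R(\theta)$.

Under $P$, the kept values form a Poisson process with intensity $\frac12(\lambda+\zeta)\nu(d\zeta)$. For the reverse move, the negatives of the kept values have intensity $\frac12(\lambda-\zeta)\nu(d\zeta)$. Relative to a Poisson process $\Pi$ of intensity $\nu$, these processes have densities
$$F_\pm(\Pi)=e^{1-(\lambda\pm\bar\zeta)/2}\prod_{\zeta\in\Pi}\frac{\lambda\pm\zeta}2.$$
Since $U=\hat U+R$, the ratio in (3) equals
$$\frac{\rho(\theta')q(\theta',\theta)F_-}{\rho(\theta)q(\theta,\theta')F_+},$$
and the ratio for the reverse move is its reciprocal. On admissible pairs off the diagonal, $\rho(d\theta)P(\theta,d\theta')$ therefore has the symmetric density
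$$\Phi(\theta,\theta')=\tfrac12\,\mathbb E_\Pi\min\{\rho(\theta)q(\theta,\theta')F_+,\ \rho(\theta')q(\theta',\theta)F_-\}.$$
No other moves occur, so $P$ is $\rho$-reversible. It stays in place with probability at least $1/2$, so its spectrum lies in $[0,1]$.

We next bound $\Phi$ from below. The Poisson product formula gives
$$\mathbb E_\Pi\sqrt{F_+F_-}=\exp\Big(-\tfrac12\int\big(\lambda-\sqrt{\lambda^2-\zeta^2}\big)\,d\nu\Big)\ge e^{-2b^2/\lambda}\ge e^{-1/2}.$$
Because $\mathbb E_\Pi\max\{F_+,F_-\}\le2$, Cauchy–Schwarz yields $\mathbb E_\Pi\min\{F_+,F_-\}\ge1/(2e)$.

Let $q_0(\theta,\cdot)$ be the density of $\mathcal N(\theta,hI)$. On admissible pairs, Step 1 gives $\rho(\theta')\ge e^{-1}\rho(\theta)$. It also gives $q/q_0\ge\exp(-\frac12-\frac{h\Gamma^2}8)\ge e^{-1}$ in both directions. Hence
$$\Phi(\theta,\theta')\ge\frac{\rho(\theta)q_0(\theta,\theta')}{4e^3}.\tag{9}$$

**Step 3: mixing.** We prove a weak Poincaré inequality in the sense of [15]. Let $\theta\sim\rho$ and $\theta'=\theta+\sqrt hZ$, where $Z$ is an independent standard Gaussian.

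Since $\kappa\ge1$, we have $1/\Gamma\le r\ell$. An inadmissible pair must therefore have $\|\theta\|>r\ell$ or $\|Z\|^2>2d+4\ell$. By [B2] and $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, this has probability at most $3e^{-\ell}$.

For $|g|\le2$, define
$$\mathcal I(g)=\mathbb E(g(\theta')-g(\theta))^2,\qquad\mathcal E(g)=\langle g,(I-P)g\rangle_\rho .$$
Then (9) gives $\mathcal I(g)\le8e^3\mathcal E(g)+48e^{-\ell}$.

The smoothed function $g^*(z)=\mathbb Eg(z+\sqrt hZ)$ satisfies
$$\nabla g^*(z)=h^{-1/2}\,\mathbb E\big[(g(z+\sqrt hZ)-g(z))Z\big].$$
Testing against unit vectors and applying Cauchy–Schwarz gives $\rho(\|\nabla g^*\|^2)\le\mathcal I(g)/h$. Jensen's inequality gives $\rho((g-g^*)^2)\le\mathcal I(g)$. Apply [B3] to $g^*$, noting that $\tau=1+C_P/h$. With $C_1=16e^3$, we obtain
$$\operatorname{Var}_\rho(g)\le2\tau\,\mathcal I(g)\le C_1\tau\big(\mathcal E(g)+e^{-\ell}\big).\tag{10}$$

Put $g_k=P^k(\phi-\bar\phi)$ and $V_k=\rho(g_k^2)$. These functions have mean zero, with $|g_k|\le2$ and $V_0\le1$. Since $P^2\preceq P$, (10) implies
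$$V_{k+1}\le V_k-\mathcal E(g_k)\le\Big(1-\frac1{C_1\tau}\Big)V_k+e^{-\ell}.$$
For $H=\lceil C_1\tau\ell\rceil$, iteration gives
$$V_H\le2C_1\tau e^{-\ell}=\frac{2C_1\tau}{AB^3}.\tag{11}$$

**Step 4: the Poisson equation at data accesses.** As in [6, 9, 12], we express the error through a Poisson equation. The gain comes from observing the chain only when it reads data.

The kernel $G$ commutes with $Q$, and $G(I-(1-\beta)Q)=\beta I$. Together with $\rho P=\rho$, this gives
$$G(I-P)=\beta(I-GS),\qquad\rho SG=\rho.\tag{12}$$
Let $\psi=\sum_{k<H}g_k$. Then $|\psi|\le2H$ and $(I-P)\psi=g_0-g_H$. By (12),
$$Gg_0=\beta(\psi-GS\psi)+Gg_H.$$
Thus $\hat\phi-\bar\phi=E_1+E_2+E_3$ when $T\ge1$, where
$$E_1=\frac1{Tm}\sum_{t,j}\big(\phi(\theta_{t,j})-G\phi(y_t)\big),\quad E_2=\frac\beta T\sum_t(\psi-GS\psi)(y_t),\quad E_3=\frac1T\sum_tGg_H(y_t).$$

Given the history up to $y_t$, the points $\theta_{t,j}$ are independent with law $G(y_t,\cdot)$. The summands of $E_1$ are therefore orthogonal, and $\mathbb EE_1^2\le1/(Tm)\le\beta^2/T$.

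The sequence $(y_t)$ is Markov with kernel $GS$. Extend it by one step and write
$$\sum_{t=1}^T(\psi-GS\psi)(y_t)=\psi(y_1)-\psi(y_{T+1})+\sum_{t=1}^T\big(\psi(y_{t+1})-GS\psi(y_t)\big).$$
The last sum consists of martingale differences with variance at most $4H^2$. Hence $\mathbb EE_2^2\le36H^2\beta^2/T$.

By (12), the law of $\theta_{t,1}$ is $\mu_0(SG)^t\le A\rho$. Jensen's inequality then gives $\mathbb EE_3^2\le AV_H$. Using (11),
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\Big(\frac{H^2\beta^2}T+\frac\tau{B^3}\Big).\tag{13}$$

**Step 5: the budget.** Each $\zeta_j$ costs four evaluations, and $\mathbb E[J\mid J\ge1]=\lambda/\beta$. The expected total is at most $NM+4T\lambda/\beta\le B$.

Considering $b\le1/2$ and $b>1/2$ separately shows that
$$\beta\lambda\le\min\{\lambda,\lambda^2\}\le16b^2.$$
If $T\ge1$, then $T\ge B\beta/(16\lambda)$, so $\beta^2/T\le256b^2/B$. Also $b=4C_0\kappa\ell^2\delta(M)\ge1/B$. Thus (13) is at most $CH^2b^2/B$, which is (4).

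If $T=0$, then $B/8<\lambda/\beta\le1+\lambda$. Hence $\lambda\ge B/16\ge1$ and $b^2\ge B/256$. The output $0$ has error at most one, so (4) again holds.

Finally, the expected number of steps is at most $Tm/\beta\le B\beta^{-3}$. Since $\beta\ge\frac12\min\{1,b\}\ge\frac12M^{-2/d}$, this is at most $8BM^{6/d}$. ∎

## C Proof of Theorem 4

We adapt the random-sign argument of [1], using monotonicity to handle the normalizing constant. Rescaling replaces $L$ by $Lr^2$, so assume $r=1$. In this section, constants may depend on $(\rho_0,\phi_0)$, and hence on $d$.

Put $\chi=\min\{1,2/d\}$ and $K=\lceil(2B/N)^{1/d}\rceil^d$, so that
$$2B\le NK\le2^{d+1}B.$$
For a small constant $\eta_0\le1/8$, call a probability density $\mu$ *close* if $e^{-2\eta_0}\le\mu/\rho_0\le e^{2\eta_0}$. After possibly replacing $\phi$ by $-\phi$, we construct smooth functions $u_1,\dots,u_K\ge0$ such that:

1. $\sum_ku_k\le1$, and the gradients $\nabla u_k$ have disjoint supports.
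2. $\|\nabla^2u_k\|\le C_2K^\chi$.
3. $\operatorname{Cov}_\mu(\phi,u_k)\ge c_2/K$ for every close $\mu$.

*Construction for $d\ge2$.* Choose a closed cube on which $\phi-\rho_0(\phi)\ge2c_1>0$. Take $\eta_0$ small enough that $|\mu(\phi)-\rho_0(\phi)|\le c_1$ for every close $\mu$. Divide the cube into $K$ equal subcubes. Let $u_k$ be a translated and dilated copy of a fixed nonzero smooth bump with values in $[0,1]$, supported inside the $k$th subcube. Properties 1 and 2 are immediate, and
$$\operatorname{Cov}_\mu(\phi,u_k)\ge c_1\mu(u_k)\ge c_2/K.$$

*Construction for $d=1$.* The function $\Psi(t)=\operatorname{Cov}_{\rho_0}(\phi,\mathbf 1_{(t,\infty)})$ has derivative $-(\phi-\rho_0(\phi))\rho_0$, so it is not identically zero. After a possible sign change, $\Psi\ge2c_1>0$ on an interval. Divide this interval into $K$ equal cells. Let $v_k$ be a rescaled copy of a fixed smooth nondecreasing step, rising from $0$ to $1$ inside cell $k$. Then
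$$\operatorname{Cov}_{\rho_0}(\phi,v_k)=\int\Psi v_k'\ge2c_1.$$
Passing to a close $\mu$ changes this covariance by $O(\eta_0)$, uniformly in $k$ and $K$. For small $\eta_0$, the functions $u_k=v_k/K$ have all three properties.

*The hard family.* For $\omega\in[-1,1]^{N\times K}$, set
$$f_i=\alpha\sum_{k=1}^K\omega_{ik}u_k,\qquad\alpha=\min\Big\{\frac L{C_2K^\chi},\frac{\eta_0}N\Big\}.$$
These functions satisfy [B1] and $|\sum_if_i|\le\eta_0$. Every posterior $\rho_\omega$ is therefore close. For $F(\omega)=\rho_\omega(\phi)$, property 3 gives
$$\frac{\partial F}{\partial\omega_{ik}}=-\alpha\operatorname{Cov}_{\rho_\omega}(\phi,u_k)\le-\frac{c_2\alpha}K.\tag{14}$$

Now draw the $\omega_{ik}$ as independent uniform signs. By property 1, the answer to a gradient query depends on at most one sign, whose index is determined by the query. Reveal that sign to the algorithm.

Let $\mathcal F$ consist of the algorithm's internal randomness and everything revealed. Let $\mathcal U$ be the set of unrevealed indices. Given $\mathcal F$, the signs in $\mathcal U$ remain independent and uniform, and $\mathbb E|\mathcal U|\ge NK-B\ge NK/2$.

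By (14), $|\mathbb E[F\omega_{ik}\mid\mathcal F]|\ge c_2\alpha/K$ for each $(i,k)\in\mathcal U$. Bessel's inequality gives
$$\operatorname{Var}(F\mid\mathcal F)\ge|\mathcal U|\,(c_2\alpha/K)^2.$$
The output is $\mathcal F$-measurable, so
$$\mathbb E(\hat\phi-F)^2\ge\frac{c_2^2}2\,\frac{(N\alpha)^2}{NK}\ge\frac cB\min\Big\{1,\ N^2L^2\Big(\frac NB\Big)^{2\chi}\Big\}.$$
Some fixed choice of signs has at least this MSE. ∎

## D Proof of Lemma 1

**Part (a).** By scaling, take $D=1$. For $d=1$, use the multiples of $1/\lceil M/2\rceil$ in $(-1,1)$ and straight routes. There are at most $M$ anchors, and $\Delta\le2/M$.

For $d\ge2$, let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\mathcal B_1$. Every point of $\mathcal B_1$ is within $2^{-j}$ of $\mathcal N_j$, and comparing volumes gives $|\mathcal N_j|\le2^{(j+2)d}$.

Fix a depth $n\ge0$. For $1\le j\le n$, join each point of $\mathcal N_j$ to its nearest point in $\mathcal N_{j-1}$, called its parent. This edge has length at most $2^{1-j}$. Divide it into $k_j$ equal pieces, and place an anchor at the end of each piece farther from the parent. Include $0$ as an anchor.

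The route to $\theta$ follows the tree to the point of $\mathcal N_n$ nearest to $\theta$, which is an anchor, and then goes straight to $\theta$. An edge costs at most its length times the length of one piece. Therefore
$$\Delta\le4^{-n}+\sum_{j=1}^n\frac{4^{1-j}}{k_j},\qquad|\mathcal A|\le1+\sum_{j=1}^n2^{(j+2)d}k_j.\tag{15}$$

For $d\ge3$, take $k_j=6^{n-j}$. Because $4<6<2^d$, both sums in (15) are dominated by the finest level:
$$\Delta\le13\cdot4^{-n},\qquad|\mathcal A|\le1+4\cdot2^{(n+2)d}\le2^{(n+3)d}.$$
Choose the largest $n\ge1$ with $2^{(n+3)d}\le M$. If there is none, take $n=0$, which uses one anchor. In both cases $M<2^{(n+4)d}$, so $4^{-n}\le256M^{-2/d}$.

For $d=2$, take $k_j=4^{n-j}$. All levels now contribute equally:
$$\Delta\le(1+4n)4^{-n},\qquad|\mathcal A|\le1+16n4^n.$$
Choose the largest $n\ge0$ with $1+16n4^n\le M$. Then $n+1\le\log(eM)$ and $4^{-n}\le64(n+1)/M$. Hence $\Delta\le256\log^2(eM)/M$.

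**Part (b).** For each $j\ge0$, apply part (a) with radius $2^jr$ and $M_j=\lceil2^{-j-1}M\rceil$ anchors. All these sets contain $0$, so their union has at most $1+\sum_j(M_j-1)<M+1$ points. Adding anchors cannot increase the cost of a route.

Given $\theta$, use the route from the smallest $j$ with $\|\theta\|\le2^jr$. Then $2^j\le2w(\theta)$. Since $M\delta(M)$ is nondecreasing, $\delta(M_j)\le2^{j+1}\delta(M)$. Thus
$$\Delta(\theta)\le C\,4^jr^2\,2^{j+1}\delta(M)\le16C\,r^2w(\theta)^3\delta(M).$$
Taking $C_0$ large enough for both parts completes the proof. ∎
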